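# THE EXACT REGRET EXPONENT OF THOMPSON SAMPLING UNDER AN UNOBSERVED LINEAR CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how an unobserved linear safety constraint changes the regret of Thompson Sampling (TS) in the stochastic linear bandit. The algorithm plays the best safe action of a sampled model, scaled down until it is certified safe. It has no pure exploration phase and does not know the safety gap. On every smooth, strongly convex action set, and for almost every constraint, its regret is almost surely $T^{p+o(1)}$. If the constraint is slack at the optimum, then $p=1/2$. If it binds, then $p=\min\{5/6,\ 1-1/(2+2\rho^2)\}$, where $\rho\ge1$ is an explicit spectral radius determined by the Jacobian of the optimal action. Thus TS learns without forced exploration, but it has no single rate: every exponent in $[3/4,5/6]$ occurs on the three-dimensional unit ball. Polynomial inflation of the sampling variance only increases the exponent. These results follow from a general theorem that gives the growth rate of every eigenvalue of the Gram matrix when TS is combined with a smooth decision rule.

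***Index Terms*—** Thompson Sampling, stochastic linear bandit, safe learning, regret exponent, adaptive design.

## 1. INTRODUCTION

In the stochastic linear bandit (LB), a learner repeatedly picks an action and sees a noisy reward whose mean is an unknown linear function of that action. Optimistic algorithms [3] and linear Thompson Sampling [4, 5] both have regret $\widetilde{\mathcal O}(\sqrt T)$ after $T$ rounds. TS is attractive because it needs no exploration schedule. It samples a plausible model and acts as if that model were true.

This paper asks what becomes of that principle when every action must satisfy an unknown constraint. If noisy values of the constraint are observed, TS keeps its $\widetilde{\mathcal O}(\sqrt T)$ regret [6, 7]. Amani, Alizadeh and Thrampoulidis [2] introduced a harder problem, in which the constraint depends on the reward parameter and is never observed. For this problem Moradipari, Alizadeh and Thrampoulidis [1] proposed Safe-LTS. Its regret is $\widetilde{\mathcal O}(\sqrt T)$ when the safety gap $\Delta$ is positive and $\widetilde{\mathcal O}(T^{2/3})$ when $\Delta=0$. Safe-LTS adds two devices to TS: a pure exploration phase whose length depends on $\Delta$, and a sampling variance that is inflated polynomially when $\Delta=0$. This leaves open whether TS learns without them, and how fast.

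We answer both questions on curved action sets. For almost every instance, TS with a scaling step for safety satisfies, almost surely,

$$
\lim_{T\to\infty}\frac{\log R(T)}{\log T}=
\begin{cases}
\dfrac12 & \text{if }\Delta>0,\\[2mm]
\min\left\{\dfrac56,\ 1-\dfrac1{2(1+\rho^2)}\right\} & \text{if }\Delta=0.
\end{cases}\tag{1}
$$

Here $R(T)$ is the regret and $\rho$ is the spectral radius of $M^{-\top}M$. The matrix $M$ is the Jacobian of the optimal safe action with respect to the parameter, compressed to the orthogonal complement of that action. Theorems 3.6 and 3.7 prove (1), together with the exponents under polynomial inflation. Inflation only hurts, so this algorithm never reaches the rate $T^{2/3}$ that forced exploration achieves. Proposition 3.8 shows that Safe-LTS itself also loses that rate when its pure exploration phase is removed.

The main technical result, Theorem 3.1, concerns general decision rules and gives the exponent of every eigenvalue of the Gram matrix. The closest earlier results are for unconstrained LBs on curved sets, where the small eigenvalues are governed by the scale $\sqrt t$. See [9] for a general lower bound, [10, 12] for analyses of TS through the growth of the Gram matrix, and [11] for precise asymptotics of LinUCB. In those problems $M$ is symmetric, and the first line of (1) is in line with that work. A binding constraint breaks the symmetry, so uncertainty in one direction causes exploration in another. To our knowledge, the resulting continuum of rates has not been identified before.

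### 1.1. Safe stochastic linear bandit problem

We use the model of [1, 2].

**Reward.** At round $t$ the learner plays $x_t$ from a convex compact set $\mathcal D_0\subset\mathbb R^d$, $d\ge2$. It observes $r_t=x_t^\top\theta_\star+\xi_t$, where $\theta_\star\neq0$ is unknown.

**Safety constraint.** For a known matrix $B\in\mathbb R^{d\times d}$ and a known $z>0$, every action should satisfy

$$x_t^\top B\theta_\star\le z.\tag{2}$$

The left side of (2) is not observed.

**Goal.** Fix a measurable selection

$$F(\theta)\in\arg\max\{x^\top\theta:\ x\in\mathcal D_0,\ x^\top B\theta\le z\},\tag{3}$$

and let $x_\star=F(\theta_\star)$. The regret is $R(T)=\sum_{t\le T}R_t$, where $R_t=(x_\star-x_t)^\top\theta_\star$. The safety gap is $\Delta=z-x_\star^\top B\theta_\star$.

## 2. SCALED LINEAR THOMPSON SAMPLING ALGORITHM

Algorithm 1 uses the Gaussian sampler and the estimated safe set of [1], in anytime form. It solves the sampled problem (3) and scales the solution toward the origin. The scaling idea is due to [8] and was combined with TS in [7], in both cases for observed constraints. Our contribution is the analysis.

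> **Algorithm 1: Scaled-LTS**
>
> **Input:** $\delta\in(0,1)$, $\lambda>0$, inflation factors $(k_t)$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Compute $A_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=A_t^{-1}\sum_{s<t}r_sx_s$.
> 2. Set $\beta_t=R\sqrt{d\log\big(t(1+tL^2/\lambda)/\delta\big)}+\sqrt\lambda S$, $\ \kappa_t=k_t\beta_t$ and $\Sigma_t=\kappa_t^2A_t^{-1}$.
> 3. Draw an independent $\eta_t\sim\mathcal N(0,I)$ and set $\tilde\theta_t=\hat\theta_t+\Sigma_t^{1/2}\eta_t$.
> 4. Let $\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{A_t}\le\beta_t\}$ and $\mathcal D_t^s=\{x\in\mathcal D_0:x^\top B\theta\le z\ \ \forall\theta\in\mathcal C_t\}$.
> 5. Play $x_t=\gamma_tF(\tilde\theta_t)$, with the largest $\gamma_t\in[0,1]$ such that $x_t\in\mathcal D_t^s$.

### 2.1. Model assumptions

**Assumption 1.** Given the past and $\eta_t$, the noise $\xi_t$ has mean zero and is $R$-sub-Gaussian, where $R>0$.

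**Assumption 2.** $\|\theta_\star\|\le S$, and $\|x\|\le L$ for all $x\in\mathcal D_0$.

**Assumption 3.** The origin is interior to $\mathcal D_0$. Away from the origin, the support function $h(y)=\max_{x\in\mathcal D_0}x^\top y$ is $C^3$ and its Hessian has rank $d-1$.

**Assumption 4.** The sequence $k_t>0$ is deterministic and nondecreasing, $k_{2t}/k_t$ is bounded, and $k_t^2=t^{b+o(1)}$ for some $b\in[0,1)$.

Balls and ellipsoids around the origin satisfy Assumption 3. The choice $k_t=1$, with $b=0$, is the usual frequentist TS [4, 5] and is the case displayed in (1). The inflation used in [1] for $\Delta=0$ reaches $k_T^2\approx T^{1/3}$.

**Conventions.** We write $n=d-1$, $e_t=\hat\theta_t-\theta_\star$ and $\sigma_t=\|\Sigma_t\|^{1/2}$. The symbol $\mathbb E_t$ denotes expectation over $\eta_t$ given the past. Positive constants $c,C$ do not depend on time. They may depend on the instance, on auxiliary parameters such as $\epsilon$, and on the sample path. Constants in $O(\epsilon)$ are absolute. For complex vectors, $u^\top$ is the transpose and $u^*$ is the conjugate transpose.

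### 2.2. Safety and standard estimates

By [3, Theorem 2], with probability at least $1-\delta'$,

$$\|e_t\|_{A_t}\le R\sqrt{d\log\big((1+tL^2/\lambda)/\delta'\big)}+\sqrt\lambda S\quad\text{for all }t.$$

Taking $\delta'=\delta$ shows that **Scaled-LTS satisfies (2) at all rounds with probability at least $1-\delta$.** Letting $\delta'\to0$ gives $\limsup\|e_t\|_{A_t}/\beta_t\le1/\sqrt2$ almost surely. Hence, for all large $t$,

$$\|e_t\|_{A_t}\le\tfrac34\beta_t,\qquad e_te_t^\top\preceq k_1^{-2}\Sigma_t.\tag{4}$$

The scale is $\gamma_t=z/\max\{z,\max_{\theta\in\mathcal C_t}F(\tilde\theta_t)^\top B\theta\}$. Since $F(\tilde\theta_t)^\top B\tilde\theta_t\le z$, for every value of the sample we have

$$1\le1/\gamma_t\le1+C\big(\|\tilde\theta_t-\hat\theta_t\|+\sigma_t\big).\tag{5}$$

By (4), also $\gamma_t\ge c/\beta_t$ for large $t$.

Monotonicity of $A_t$ and Assumption 4 give

$$\Sigma_t\preceq C\Sigma_s\quad\text{for }t/3\le s\le t.\tag{6}$$

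The identity $\det A_{s+1}=(1+\|x_s\|_{A_s^{-1}}^2)\det A_s$ gives the deterministic bound

$$\sum_{s\le t}\|x_s\|_{A_s^{-1}}^2=O(\log t).\tag{7}$$

Finally, let $Z_s\in[0,1]$ be determined by the past and $\eta_s$, and let $\epsilon\in(0,1)$. Then $\exp\big(\pm\epsilon\sum(Z_s-\mathbb E_sZ_s)-\epsilon^2\sum\mathbb E_sZ_s\big)$ are supermartingales. So, with probability at least $1-2t^{-d-2}$,

$$\Big|\sum_{s<t}(Z_s-\mathbb E_sZ_s)\Big|\le\epsilon\sum_{s<t}\mathbb E_sZ_s+\frac{d+2}{\epsilon}\log t.\tag{8}$$

By Borel–Cantelli, (8) holds almost surely for all large $t$.

### 2.3. Sensitivity of the optimal action

For $y\neq0$, the Hessian $\nabla^2h(y)$ is positive semidefinite with kernel $\mathbb Ry$. For $x\in\mathcal D_0$ and all $w$,

$$x^\top(y+w)\le h(y+w)\le h(y)+\nabla h(y)^\top w+C\|w\|^2.$$

Choosing $w=(x-\nabla h(y))/(2C)$ yields

$$y^\top(\nabla h(y)-x)\ge c\,\|x-\nabla h(y)\|^2.\tag{9}$$

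Put $g_\star=B\theta_\star$. If $g_\star^\top\nabla h(\theta_\star)<z$, then $\Delta>0$ and $F=\nabla h$ near $\theta_\star$.

For the binding case, let $\Omega$ be the open set of linearly independent pairs $(\theta,g)$ with $g^\top\nabla h(\theta)>z$. On $\Omega$, the function $\nu\mapsto h(\theta-\nu g)+\nu z$ has positive second derivative, decreases at $0$, and tends to infinity as $\nu\to\infty$. Let $\nu>0$ be its minimizer. Put $y=\theta-\nu g$ and $\Phi(\theta,g)=\nabla h(y)$. Then $g^\top\Phi=z$, and

$$\theta^\top(\Phi-x)=y^\top(\Phi-x)+\nu\,(z-g^\top x).\tag{10}$$

By (9) and (10), $\Phi$ is the unique maximizer of $x^\top\theta$ over $\{x\in\mathcal D_0:g^\top x\le z\}$. It is $C^2$ on $\Omega$ by the implicit function theorem. So if $(\theta_\star,g_\star)\in\Omega$, then $\Delta=0$ and $F(\theta)=\Phi(\theta,B\theta)$ near $\theta_\star$.

From now on $\nu$ and $y$ are evaluated at $(\theta_\star,g_\star)$. Define

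$$H=\nabla^2h(y),\quad\psi=\frac{Hg_\star}{g_\star^\top Hg_\star},\quad\tilde H=H-\psi g_\star^\top H,\quad\zeta=\frac z{h(y)},\quad\tilde g=g_\star-\zeta y.$$

Note that $\tilde g\ne0$ and $\tilde g\perp x_\star$. Differentiating $\Phi=\nabla h(\theta-\nu g)$ and $g^\top\Phi=z$ gives

$$D\Phi[w,w']=\tilde H(w-\nu w')-\psi\,x_\star^\top w'.\tag{11}$$

The Jacobian $J=DF(\theta_\star)$ is therefore given by $Jw=D\Phi[w,Bw]$. Its range lies in $y^\perp$, and

$$g_\star^\top J=\tilde g^\top J=-x_\star^\top B.\tag{12}$$

The next definition applies to any map $F$, not only to (3).

**Definition 2.1.** Let $F:\mathbb R^d\to\mathbb R^d$ be $C^2$ near $\theta_\star$, with $x_\star=F(\theta_\star)\neq0$ and $J=DF(\theta_\star)$. Let the columns of $U\in\mathbb R^{d\times n}$ be an orthonormal basis of $x_\star^\perp$, and put $M=U^\top JU$. We call $F$ *regular* if both of the following hold.

1. $M$ is invertible, and $N=M^{-\top}M$ is diagonalizable over $\mathbb C$.
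2. Every nonzero $N$-invariant subspace of $\mathbb R^n$ contains a vector $v$ such that $w=Uv$ satisfies
$$w^\top Jw\neq0\quad\text{or}\quad w^\top D^2F(\theta_\star)[w,w]\neq0.\tag{13}$$

The matrix $N$ is known as the cosquare of $M$ [13]. We denote its eigenvalues by $\mu_1,\dots,\mu_n$ and its spectral radius by $\rho$. Since $N^{-1}=M^{-1}N^\top M$, the eigenvalues, with multiplicity, are invariant under $\mu\mapsto1/\mu$. In particular $\rho\ge1$.

**Definition 2.2.** A safe LB instance is *nondegenerate* if all of the following hold.

- **(N1)** Either $g_\star^\top\nabla h(\theta_\star)<z$ or $(\theta_\star,g_\star)\in\Omega$.
- **(N2)** The map (3) is regular.
- **(N3)** $B$ has distinct eigenvalues, and no real eigenvector of $B$ is orthogonal to $x_\star$.
- **(N4)** If $\Delta=0$, then $x_\star^\top BUv\neq0$ for some eigenvector $v$ of $N$ whose eigenvalue has modulus $\rho$.

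**Lemma 2.3.** *Fix $\mathcal D_0$, $z$ and $\theta_\star\ne0$. For Lebesgue-almost every $B$, the instance is nondegenerate, and $x_\star^\top B\tilde g\neq0$ if $\Delta=0$. The set $\{B:\Delta=0,\ \rho=1\}$ has positive measure. If $d\ge3$, so does $\{B:\Delta=0,\ \rho\in I\}$ for every nonempty open interval $I\subset(1,\infty)$.*

*Proof.* Condition (N1) can fail only when $g_\star$ lies on a fixed line or a fixed hyperplane, and almost every $B$ has distinct eigenvalues. By Fubini's theorem we may fix $g_\star$ satisfying (N1) and work on the affine space $\mathcal B=\{B:B\theta_\star=g_\star\}$. On $\mathcal B$ the vector $x_\star$ is constant, and $x_\star^\top\theta_\star>0$.

*Step 1: condition (N3).* It suffices that the polynomial $\det[x_\star,B^\top x_\star,\dots,(B^\top)^{d-1}x_\star]$ is not identically zero on $\mathcal B$. Take vectors $w_0=x_\star,w_1,\dots,w_d$ whose first $d$ members form a basis. By successively adding multiples of $w_0$ to $w_1,\dots,w_d$, arrange that $w_{i+1}^\top\theta_\star=w_i^\top g_\star$. The matrix defined by $B^\top w_i=w_{i+1}$ for $i<d$ lies in $\mathcal B$ and makes the determinant nonzero.

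If $\Delta>0$, then $M=U^\top\nabla^2h(\theta_\star)U\succ0$ and $N=I$, so (N2) holds. Assume from now on that $\Delta=0$.

*Step 2: coordinates on $\mathcal B$.* A point of $\mathcal B$ is specified by the arbitrary matrix $BU\in\mathbb R^{d\times n}$. By (11),

$$M=U^\top\tilde HU-\Lambda BU,\qquad\Lambda=U^\top(\nu\tilde H+\psi x_\star^\top).$$

The map $U^\top$ is injective on $y^\perp$, because $x_\star^\top y>0$. So $\Lambda w=0$ means $\nu\tilde Hw+\psi x_\star^\top w=0$. Multiplying by $g_\star^\top$ gives $x_\star^\top w=0$. Then $\tilde Hw=0$, that is, $w\in\operatorname{span}(y,g_\star)$. Thus $\ker\Lambda=\mathbb R\tilde g$, and $\Lambda$ is onto. We can therefore write

$$BU=B_0(M)+\tilde g\phi^\top$$

with $B_0$ affine, and use $(M,\phi)\in\mathbb R^{n\times n}\times\mathbb R^n$ as affine coordinates on $\mathcal B$.

*Step 3: eigenvectors.* For almost every $M$, the matrix $N$ exists and has distinct eigenvalues. Indeed, its discriminant is a rational function of $M$. It is nonzero for the block diagonal matrix with blocks $\left(\begin{smallmatrix}0&j\\1&0\end{smallmatrix}\right)$, $j=2,3,\dots$, and one block $(1)$ if $n$ is odd.

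Replacing $M$ by $G^\top MG$ replaces an eigenvector $v$ by $G^{-1}v$, and $Mv$ by $G^\top Mv$. Both $U^\top\psi$ and $U^\top\tilde g$ are nonzero. So, after this replacement with almost any $G$, every eigenvector $v$ satisfies

$$\psi^\top u\neq0,\qquad x_\star^\top Bu=-(U^\top\tilde g)^\top Mv\neq0,\qquad\text{where }u=Uv.\tag{14}$$

The equality comes from (12). For invertible $G$, the map $M\mapsto G^\top MG$ is a linear isomorphism. By Fubini's theorem, (14) therefore holds for almost every $M$. This proves (N4). Likewise, $x_\star^\top B\tilde g=-(U^\top\tilde g)^\top M(U^\top\tilde g)\neq0$ almost everywhere.

*Step 4: regularity.* Let $g_s=g_\star+s\tilde g$ for small $s$. Then $x_\star^\top g_s=z$, and

$$\theta_\star=\pi_sy+\frac\nu{1+s}\,g_s,\qquad\pi_s=1+\frac{\nu\zeta s}{1+s}.$$

Hence $\Phi(\theta_\star,g_s)=x_\star$, and so $D^2\Phi[(0,\tilde g),(0,\tilde g)]=0$. Formula (11) at $(\theta_\star,g_s)$ reads

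$$D\Phi[w,w']=\frac1{\pi_s}\tilde H\Big(w-\frac\nu{1+s}w'\Big)-\frac{\psi\,x_\star^\top w'}{1+s}.$$

Differentiating at $s=0$ gives

$$D^2\Phi[(u,Bu),(0,\tilde g)]=\tilde Hu-\nu\zeta\,\psi\,x_\star^\top Bu-(1+\nu\zeta)Ju.$$

Let $v$ be an eigenvector of $N$ such that $u=Uv$ has $u^\top Ju=0$. Since $Bu=B_0(M)v+(\phi^\top v)\tilde g$, we obtain

$$u^\top D^2F(\theta_\star)[u,u]=c_0+2(\phi^\top v)\big[u^\top\tilde Hu-\nu\zeta(\psi^\top u)(x_\star^\top Bu)\big].$$

Neither $c_0$ nor the bracket depends on $\phi$. Replacing $M$ by $\tau M$ preserves $v$ and multiplies the second term of the bracket by $\tau$. That term is nonzero by (14). So the bracket is nonzero for almost every $M$, and then the whole expression is nonzero for almost every $\phi$.

Thus, almost everywhere, (13) holds at $Uv$ for every complex eigenvector $v$. The complexification of a nonzero invariant subspace contains an eigenvector, and a polynomial that vanishes on a real subspace vanishes on its complexification. This proves (N2).

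*Step 5: values of $\rho$.* If $Mv=\mu M^\top v$, then $v^*Mv=\mu\,\overline{v^*Mv}$. So $\rho=1$ under the open condition $M+M^\top\succ0$. For $n\ge2$, the matrices $\operatorname{diag}\big(\left(\begin{smallmatrix}0&\rho\\1&0\end{smallmatrix}\right),I\big)$ realize every $\rho>1$. Every $M$ occurs by Step 2, and $\rho$ is continuous in $B$ near these points. ∎

## 3. REGRET ANALYSIS

The regret is controlled by the growth of $A_t$, which the following theorem describes.

**Theorem 3.1.** *Let Assumptions 1 and 4 hold, and let $\|\theta_\star\|\le S$. Let $F$ be any measurable regular map with $\|F\|\le L$. Generate $\tilde\theta_t$ as in Algorithm 1, and play $x_t=\gamma_tF(\tilde\theta_t)$, where $\gamma_t$ is any function of the past and the sample that satisfies (5). Then, almost surely on the event $\{\sigma_t\to0\}$, the eigenvalues of $A_t$ are*

$$t^{1+o(1)},\ t^{\alpha_1+o(1)},\ \dots,\ t^{\alpha_n+o(1)},$$

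*where*

$$\alpha_i=\operatorname{median}\Big\{\underline\alpha,\ \frac{1+b}{1+|\mu_i|^2},\ \overline\alpha\Big\},\qquad\underline\alpha=\frac{1+2b}3,\qquad\overline\alpha=\frac{2+b}3.$$

The following heuristic, for $b=0$, explains the formula and is not used in the proof. Suppose that uncertainty in each of two directions moves the action only in the other, with gains $m_1$ and $m_2$. The information $I_1,I_2$ in these directions then follows $\dot I_1=m_1^2/I_2$ and $\dot I_2=m_2^2/I_1$. The product $I_1I_2$ grows linearly, while $d\log I_1/d\log I_2=m_1^2/m_2^2$. So $I_1\approx t^{m_1^2/(m_1^2+m_2^2)}$. The curvature of $F$ adds a term of order $I_1^{-2}$ to $\dot I_1$, which prevents growth slower than $t^{1/3}$.

The proof establishes this floor first. It then bounds the growth along each eigenvector of $N$ from above, and a determinant inequality shows that all these bounds are tight. Throughout Sections 3.1–3.3 we assume the hypotheses of Theorem 3.1 and work almost surely on $\{\sigma_t\to0\}$. Section 3.4 shows that this event has probability one for Scaled-LTS.

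### 3.1. Information gained in one round

Let $Q_t=\mathbb E_t[x_tx_t^\top]$, $\ \bar A_t=\lambda I+\sum_{s<t}Q_s$ and $\Gamma_t=U^\top A_tU$. Part (b) below uses the classical least-squares recursion (see [14]). Parts (c) and (e) are Gaussian variance bounds of Cramér–Rao and Bhattacharyya type (see [15]).

**Lemma 3.2.** *Fix $\epsilon\in(0,1)$. For all large $t$ the following hold.*

*(a) $(1-\epsilon)\bar A_t\preceq A_t\preceq(1+\epsilon)\bar A_t$.*

*(b) $\sum_{s\le t}e_s^\top Q_se_s/\kappa_s^2=o(\log t)$.*

*(c) There are $m_t$ and $J_t$ with $\|m_t-x_\star\|+\|J_t-J\|\le C\sigma_t$ such that*
$$Q_t\succeq(1-\epsilon)\big(m_tm_t^\top+J_t\Sigma_tJ_t^\top\big).$$

*(d) If $u\in\mathbb C^d$ and $u^\top x_\star=0$, then*
$$u^*Q_tu\le(1+\epsilon)\,u^*J(\Sigma_t+e_te_t^\top)J^\top u+C\sigma_t^4\|u\|^2.$$

*(e) If $w\in\mathbb R^d$ satisfies (13), then $u^\top Q_tu\ge c\,(u^\top\Sigma_t^{-1}u)^{-2}$ for all real $u$ in a fixed neighborhood of $w$.*

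*Proof.* (a) Apply (8) to $Z_s=(u^\top x_s)^2/L^2$, for $u$ in a $1/t$-net of the unit sphere of size at most $(3t)^d$. The discretization error is $O(1)$. A union bound and Borel–Cantelli give $\pm(A_t-\bar A_t)\preceq\epsilon\bar A_t+C(\log t)I$. Now $\lambda_{\min}(A_t)=\kappa_t^2/\sigma_t^2$ grows faster than $\log t$, and $\epsilon$ is arbitrary.

(b) Put $w_t=\|x_t\|_{A_t^{-1}}^2$. Since $A_{t+1}e_{t+1}=A_te_t+x_t\xi_t$, the Sherman–Morrison formula gives

$$\|e_{t+1}\|_{A_{t+1}}^2-\|e_t\|_{A_t}^2=\frac{2\xi_tx_t^\top e_t+w_t\xi_t^2-(x_t^\top e_t)^2}{1+w_t}.$$

Take unconditional expectations and sum. Using $w_t\le L^2/\lambda$ and (7), we get $\mathbb E\sum_{s\le t}e_s^\top Q_se_s=O(\log t)$. Grouping the terms with $2^{2^j}\le s<2^{2^{j+1}}$ shows that $\sum_{s\ge2}e_s^\top Q_se_s/\log^2s$ has finite mean. It is thus finite almost surely. Kronecker's lemma and $\kappa_s^2\ge c\log s$ give the claim.

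(c) Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $\theta_\star$ and supported in a small ball. Then $G=\chi F$ is $C^2$ with compact support. By (4) and (5), if the ball is small enough and $t$ is large, then for every sample

$$x_tx_t^\top\succeq(1-\epsilon)\,G(\tilde\theta_t)G(\tilde\theta_t)^\top.$$

Put $m_t=\mathbb E_tG(\tilde\theta_t)$ and $J_t=\mathbb E_tDG(\tilde\theta_t)$. The error bounds follow from (4), because $G$ and $DG$ are Lipschitz. Gaussian integration by parts gives $\mathbb E_t[G(\tilde\theta_t)\eta_t^\top]=J_t\Sigma_t^{1/2}$. Now apply Bessel's inequality to the orthonormal system formed by $1$ and the coordinates of $\eta_t$.

(d) Since $F$ is bounded and is $C^2$ near $\theta_\star$,

$$\|F(\theta)-x_\star-J(\theta-\theta_\star)\|\le C\|\theta-\theta_\star\|^2\quad\text{for all }\theta.\tag{15}$$

Use $|u^\top x_t|\le|u^\top F(\tilde\theta_t)|$, square, and take expectations with the help of (4).

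(e) Put $\ell=\Sigma_t^{-1/2}u$. Integrating by parts once and twice gives

$$\mathbb E_t\big[u^\top DG(\tilde\theta_t)u\big]=\mathbb E_t\big[u^\top G(\tilde\theta_t)\,\ell^\top\eta_t\big],$$

$$\mathbb E_t\big[u^\top D^2G(\tilde\theta_t)[u,u]\big]=\mathbb E_t\big[u^\top G(\tilde\theta_t)\big((\ell^\top\eta_t)^2-\|\ell\|^2\big)\big].$$

The left sides converge to $u^\top Ju$ and $u^\top D^2F(\theta_\star)[u,u]$, uniformly for bounded $u$. So one of them is bounded away from zero for $u$ near $w$. Since $\|\ell\|\ge\|u\|/\sigma_t\ge1$, Cauchy–Schwarz gives $\mathbb E_t(u^\top G(\tilde\theta_t))^2\ge c\|\ell\|^{-4}$. ∎

We next sum (c), with $\epsilon=1/2$, over $t/2\le s<t$. Let $\bar m_t$ and $\bar J_t$ be the averages of $m_s$ and $J_s$ over this window. Using (a), (6), Jensen's inequality and $A_t^{-1}\succeq U\Gamma_t^{-1}U^\top$, we obtain

$$A_t\succeq ct\,K_t\operatorname{diag}(\kappa_t^2\Gamma_t^{-1},1)\,K_t^\top,\qquad K_t=[\bar J_tU,\ \bar m_t]\to K=[JU,\ x_\star].\tag{16}$$

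The matrix $K$ is invertible because $M$ is. The first $n$ rows of $K^{-1}$ are $M^{-1}U^\top$.

In the other direction, put $Y_t=\sum_{s<t}\Sigma_s$. Parts (a) and (d), together with (4), give

$$\Gamma_t\preceq C\,U^\top JY_tJ^\top U+C\Big(1+\sum_{s<t}\sigma_s^4\Big)I.\tag{17}$$

### 3.2. A general lower bound on exploration

The idea of the next lemma is that poorly explored directions must form an $N$-invariant subspace, on which regularity forces exploration. The record times in its proof play the role of Pólya peaks in function theory.

**Lemma 3.3.** *We have $\|Y_t\|\le t^{\overline\alpha+o(1)}$. Consequently,*

$$\lambda_{\min}(A_t)\ge t^{\underline\alpha-o(1)},\qquad\|\Gamma_t\|\le t^{\overline\alpha+o(1)},\qquad\sigma_t^4+x_\star^\top\Sigma_tx_\star\le t^{\underline\alpha-1+o(1)}.\tag{18}$$

*Proof.* Suppose that $\|Y_t\|/t^a$ is unbounded for some $a\in(\overline\alpha,1)$. Choose times $t_i\to\infty$ at which this ratio is at least $1$ and attains its running maximum. For $j\ge0$ put

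$$s_{i,j}=\lceil2^{-j}t_i\rceil,\qquad X_{i,j}=\frac{s_{i,j}\,\Sigma_{s_{i,j}}}{\|Y_{t_i}\|}.$$

By (6), $t\Sigma_t\preceq CY_t$, so these matrices are bounded. Pass to a subsequence along which $X_{i,j}\to X_j$ for every $j$ and $Y_{t_i}/\|Y_{t_i}\|\to Y$. Then $\|Y\|=1$.

By (6), $X_j\preceq CX_{j+1}$. So the ranges of the $X_j$ increase, and they are eventually equal to one subspace $W$. The record property and (6) give

$$Y\preceq2^{-aj}I+C\sum_{l=1}^jX_l\quad\text{for every }j.$$

Testing this on $W^\perp$ and letting $j\to\infty$ shows that $\operatorname{range}Y\subset W$. In particular $W\neq\{0\}$.

Fix $j$ with $\operatorname{range}X_j=W$, and write $s=s_{i,j}$. Inverting (16) and using $\Gamma_s\preceq\Gamma_{t_i}$ gives

$$s\Sigma_s\preceq C\,K_s^{-\top}\operatorname{diag}(\Gamma_{t_i},\kappa_s^2)\,K_s^{-1}.$$

We have $\kappa_s^2=o(\|Y_{t_i}\|)$, because $b<a$. We also have $\sum_{\tau<t_i}\sigma_\tau^4=o(\|Y_{t_i}\|)$, because $\sigma_\tau\to0$ and $\sum_{\tau<t}\sigma_\tau^2\le d\|Y_t\|$. Substitute (17), divide by $\|Y_{t_i}\|$ and pass to the limit:

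$$X_j\preceq C\,(UM^{-\top}U^\top J)\,Y\,(UM^{-\top}U^\top J)^\top.$$

Hence $W\subset UM^{-\top}U^\top JW$. So $W=UW'$ for a subspace $W'\subset\mathbb R^n$, and $W'\subset NW'$. Comparing dimensions gives $W'=NW'$.

By regularity, some $w\in W$ satisfies (13). Write $w=X_jw_0$ and set $u_i=X_{i,j}w_0$, so that $u_i\to w$. Then

$$u_i^\top\Sigma_s^{-1}u_i=\frac s{\|Y_{t_i}\|}\,w_0^\top X_{i,j}w_0\le Cs^{1-a}.$$

By (6), also $u_i^\top\Sigma_\tau^{-1}u_i\le Cs^{1-a}$ for $s/2\le\tau<s$. Summing Lemma 3.2(e) over these $\tau$ and using Lemma 3.2(a), we find

$$c\,s^{1-2(1-a)}\le u_i^\top A_su_i\le C\kappa_s^2s^{1-a}.$$

This forces $3a\le2+b$, a contradiction. The first claim follows.

It implies $\sigma_t^2\le C\|Y_t\|/t\le t^{-(1-b)/3+o(1)}$. This gives the bounds on $\lambda_{\min}(A_t)=\kappa_t^2/\sigma_t^2$ and on $\sigma_t^4$. The bound on $\Gamma_t$ follows from (17). Finally, (16) gives $\bar m_t^\top\Sigma_t\bar m_t\le C\kappa_t^2/t$. Since $b<\underline\alpha$,

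$$x_\star^\top\Sigma_tx_\star\le C\kappa_t^2/t+2\sigma_t^2\|\bar m_t-x_\star\|^2\le t^{\underline\alpha-1+o(1)}.\qquad∎$$

### 3.3. Problem dependent growth rates

**Lemma 3.4.** *If $Nv=\mu v$ with $v\ne0$, then $u=Uv$ satisfies*

$$u^*A_tu\le t^{\max\{\underline\alpha,\ (1+b)/(1+|\mu|^2)\}+o(1)}.$$

*Proof.* Fix a small $\epsilon>0$ and exponents $\underline\alpha<a<a'<\overline\alpha$. Define

$$f=Ju,\qquad P_t=u^*\bar A_tu+t^a,\qquad\omega_t=\kappa_t^2/P_t,\qquad q_t=\sum_{s<t}\omega_s.$$

Since $P_t$ is increasing, $q_t\ge ct\omega_t$. All inequalities below hold from some time $t_0$ on.

*Step 1: uncertainty along $u$ produces information along $f$.* By Lemma 3.2(a), $u^*\Sigma_s^{-1}u\le(1+\epsilon)/\omega_s$. Equivalently, $\Sigma_s\succeq(1+\epsilon)^{-1}\omega_suu^*$. Also

$$(J_su)(J_su)^*\succeq(1-\epsilon)ff^*-\epsilon^{-1}\|J_su-f\|^2I.$$

So Lemma 3.2(c) gives

$$Q_s\succeq(1-O(\epsilon))\,\omega_sff^*-C\omega_s\sigma_s^2I.$$

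By (18), $\omega_s\sigma_s^2\le s^{2\underline\alpha-a-1+o(1)}$. Since $a>\underline\alpha$, the sum of these errors up to time $t$ is $o(\lambda_{\min}(A_t))$. Hence $A_t\succeq(1-O(\epsilon))q_tff^*$, that is,

$$f^*\Sigma_tf\le(1+O(\epsilon))\,\kappa_t^2/q_t.\tag{19}$$

*Step 2: the estimation error has little effect.* Cauchy–Schwarz and Lemma 3.2(c) give

$$|e_t^\top J_tu|^2\le(e_t^\top J_t\Sigma_tJ_t^\top e_t)(u^*\Sigma_t^{-1}u)\le C\,e_t^\top Q_te_t/\omega_t.$$

Therefore

$$|e_t^\top f|^2\le\epsilon_tP_t+C\sigma_t^4,\qquad\text{where }\epsilon_t=C\,e_t^\top Q_te_t/\kappa_t^2.\tag{20}$$

By Lemma 3.2(b), $\sum_{s\le t}\epsilon_s=o(\log t)$.

*Step 3: information along $f$ suppresses exploration along $u$.* The equation $Mv=\mu M^\top v$ says that $J^\top u-\mu^{-1}f$ is a multiple of $x_\star$. Insert this in Lemma 3.2(d) and use (4), (18), (19) and (20). With $\vartheta=(1+O(\epsilon))|\mu|^{-2}$, we obtain the scalar system

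$$P_{t+1}\le(1+C\epsilon_t)P_t+\frac{\vartheta\kappa_t^2}{q_t}+Ct^{a-1},\qquad q_{t+1}=q_t+\frac{\kappa_t^2}{P_t}.\tag{21}$$

*Step 4: solving (21).* Given $T$, let $\tau$ be the last time in $[t_0,T]$ with $P_\tau\le\tau^{a'}$, or $\tau=t_0$ if there is none. Then $P_\tau\le C\tau^{a'}$ and $\sum_{\tau\le t<T}t^{a-1}/P_t\le C$. So for $\tau\le t<T$,

$$P_{t+1}\le(1+\epsilon_t')\,P_t\,(1+\vartheta\omega_t/q_t),\qquad\text{where }\epsilon'_t\ge0\text{ and }\prod_{\tau\le t<T}(1+\epsilon_t')\le T^{o(1)}.$$

Since $\omega_t/q_t\le C/t$, we have $\omega_t/q_t\le\log(q_{t+1}/q_t)+C/t^2$. Multiplying over $t$ gives

$$P_T/P_\tau\le T^{o(1)}(q_T/q_\tau)^\vartheta.$$

The same recursion gives $P_{t+1}q_{t+1}\le(1+\epsilon_t')(P_tq_t+C\kappa_t^2)$. Since $P_\tau q_\tau\ge c\tau\kappa_\tau^2$, it follows that

$$\frac{P_Tq_T}{P_\tau q_\tau}\le T^{o(1)}(T/\tau)^{1+b}.$$

Eliminating $q_T/q_\tau$ between the last two displays yields

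$$P_T\le T^{o(1)}\,\tau^{a'}(T/\tau)^{(1+b)\vartheta/(1+\vartheta)}\le T^{\max\{a',\ (1+b)\vartheta/(1+\vartheta)\}+o(1)}.$$

Let $\epsilon\downarrow0$ and $a,a'\downarrow\underline\alpha$. ∎

*Proof of Theorem 3.1.* Let $v_1,\dots,v_n$ be an eigenbasis of $N$. By Lemma 3.4 and (18), $v_i^*\Gamma_tv_i\le t^{\alpha_i+o(1)}$. The exponents attached to $\mu$ and $1/\mu$ add up to $1+b$, so $\sum_i\alpha_i=n(1+b)/2$. Hadamard's inequality then gives $\det\Gamma_t\le t^{n(1+b)/2+o(1)}$. Taking determinants in (16),

$$\det A_t\ge\frac{c\,t^{n+1}\kappa_t^{2n}}{\det\Gamma_t}\ge t^{1+\sum_i\alpha_i-o(1)}.$$

Put $V=[x_\star,Uv_1,\dots,Uv_n]$ and $D_t=\operatorname{diag}(t,t^{\alpha_1},\dots,t^{\alpha_n})$. The positive definite matrix $D_t^{-1/2}V^*A_tVD_t^{-1/2}$ has trace at most $t^{o(1)}$ and determinant at least $t^{-o(1)}$. So all its eigenvalues lie between $t^{-o(1)}$ and $t^{o(1)}$. Since $V$ is fixed and invertible, the min-max principle finishes the proof. ∎

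### 3.4. Consistency without pure exploration

We now return to the map (3).

**Lemma 3.5.** *Let Assumptions 1–4, (N1) and (N3) hold. Then Scaled-LTS has $\sigma_t\to0$ almost surely. The same is true if $\gamma_t$ is replaced by $1$.*

*Proof.* Let $\mathcal L$ be the union of the origin and the real eigenlines of $B$. Let

$$\mathcal Z=\{\theta:\theta^\top F(\theta)\le LS+1\}.$$

All actions of sufficiently small norm that are orthogonal to $B\theta$ are feasible in (3). Therefore

$$\theta^\top F(\theta)\ge c\operatorname{dist}(\theta,\mathbb RB\theta)\ge\frac c{\|B\|}\min_{\tau\in\mathbb R}\|B\theta-\tau\theta\|.$$

Expand $\theta$ in an eigenbasis of $B$. Any $\tau$ is close to at most one eigenvalue. So for $\theta\in\mathcal Z$, at most one coordinate exceeds a fixed constant in modulus. The coordinates of non-real eigenvectors come in conjugate pairs. Hence $\mathcal Z$ lies within a bounded distance of $\mathcal L$.

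*Claim.* For every $\epsilon>0$ there is $c>0$ with the following property. If $\Sigma\succ0$, $\|\Sigma\|\ge\epsilon^2$, $ee^\top\preceq k_1^{-2}\Sigma$ and $\theta\sim\mathcal N(\theta_\star+e,\Sigma)$, then $\mathbb E\|F(\theta)\|_\Sigma^2\ge c$.

Suppose instead that this expectation tends to zero along a sequence of pairs $(e,\Sigma)$. Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $w_i$. Write

$$\theta=\theta_\star+\sum_is_iZ_iw_i,$$

where the $Z_i$ are independent Gaussians with unit variance and bounded means. Since

$$\theta^\top F(\theta)-LS\le(\theta-\theta_\star)^\top F(\theta)\le\|Z\|\,\|F(\theta)\|_\Sigma,$$

we have $\mathbb P(\theta\in\mathcal Z)\to1$.

Every line has an orthogonal direction in which $\theta$ has standard deviation at least $s_2$. So $\mathbb P(\theta\in\mathcal Z)\le C/s_2$, and $s_2$ stays bounded.

Pass to a subsequence with $w_1\to w$. Suppose that $w\notin\mathcal L$. Then, for a large fixed $z_0$, the event $\{Z_1\ge z_0,\ \max_{i\ge2}|Z_i|\le1\}$ implies $\theta\notin\mathcal Z$. This event has probability bounded away from zero, which is impossible.

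So $w$ is a real eigenvector of $B$, and $w^\top x_\star\neq0$ by (N3). By continuity, $|w_1^\top F|\ge c$ on a fixed ball around $\theta_\star$. This ball has probability at least $c/s_1$, because $s_2$ is bounded and $s_1\ge\epsilon$. Hence $\mathbb E\|F(\theta)\|_\Sigma^2\ge cs_1\ge c\epsilon$. This contradiction proves the claim.

Now suppose that $\sigma_t\ge\epsilon$ for infinitely many $t$. For each such $t$, (6) gives $\sigma_s\ge c\epsilon$ on $[t/2,t]$. The claim, (4) and $\gamma_s\ge c/\beta_s$ then give

$$\sum_{t/2\le s<t}\mathbb E_s\|x_s\|_{A_s^{-1}}^2\ge\frac{ct}{\beta_t^2\kappa_t^2}=t^{1-b-o(1)}.$$

By (7) and (8), the left side is $O(\log t)$. This is a contradiction. ∎

### 3.5. Positive safety gap

**Theorem 3.6.** *Let Assumptions 1–4 hold. On a nondegenerate instance with $\Delta>0$, Scaled-LTS has $R(T)=T^{(1+b)/2+o(1)}$ almost surely.*

*Proof.* Here $N=I$. Theorem 3.1 and Lemma 3.5 give $\alpha_i=(1+b)/2$ for all $i$, and so $\sigma_t^2=t^{(b-1)/2+o(1)}$.

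For large $t$, we have $\gamma_t=1$ whenever $\tilde\theta_t$ lies in a fixed small ball around $\theta_\star$. On that ball,

$$R_t\le(\theta_\star-\tilde\theta_t)^\top\big(x_\star-\nabla h(\tilde\theta_t)\big)\le C\|\tilde\theta_t-\theta_\star\|^2.$$

The last bound also holds outside the ball, since $R_t$ is bounded. Thus $\mathbb E_tR_t\le C\sigma_t^2$, and (8) gives the upper bound.

By (9), $R_t\ge c\|U^\top x_t\|^2$. Hence $R(T)\ge c\operatorname{tr}\Gamma_T-C\ge c\lambda_{\min}(A_T)-C$, which is the lower bound. ∎

### 3.6. Zero safety gap

We can now prove the main result.

**Theorem 3.7.** *Let Assumptions 1–4 hold. On a nondegenerate instance with $\Delta=0$, Scaled-LTS satisfies, almost surely,*

$$\lim_{T\to\infty}\frac{\log R(T)}{\log T}=\min\left\{\frac{5+b}6,\ \ 1-\frac{1-b\rho^2}{2(1+\rho^2)}\right\}.\tag{22}$$

*If the scaling step is omitted, the cumulative violation $\sum_{t\le T}(x_t^\top B\theta_\star-z)_+$ has the same exponent.*

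*Proof.* Let $\alpha=\min_i\alpha_i=\max\{\underline\alpha,(1+b)/(1+\rho^2)\}$. Then $\alpha>b$, and the right side of (22) equals $1+(b-\alpha)/2$. Theorem 3.1 and Lemma 3.5 give

$$\sigma_t=t^{(b-\alpha)/2+o(1)}.$$

By (4), for large $t$ every action in $\mathcal D_t^s$ is safe, so $R_t\ge0$ for every sample. In view of (8), it suffices to show that $\mathbb E_tR_t=t^{(b-\alpha)/2+o(1)}$.

For the upper bound, (4), (5) and (15) give $\mathbb E_tR_t\le S\,\mathbb E_t\|x_t-x_\star\|\le C\sigma_t$.

For the lower bound, let $\Delta_t=z-g_\star^\top F(\tilde\theta_t)$ be the slack of the unscaled action. By (10),

$$R_t\ge\nu(z-g_\star^\top x_t)=\nu\big(\gamma_t\Delta_t+(1-\gamma_t)z\big)\ge\nu\min\{\Delta_t,z\}.$$

Since $R_t\ge0$ and $\Delta_t$ is bounded, $R_t\ge c(\Delta_t)_+$. By (12) and (15),

$$\Delta_t=x_\star^\top B(\tilde\theta_t-\theta_\star)+O\big(\|\tilde\theta_t-\theta_\star\|^2\big).$$

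Given the past, the first term is Gaussian with standard deviation $\|B^\top x_\star\|_{\Sigma_t}$. By (4), its mean is within a bounded number of standard deviations of zero. Therefore

$$c\|B^\top x_\star\|_{\Sigma_t}-C\sigma_t^2\le\mathbb E_t(\pm\Delta_t)_+\le C\sigma_t.$$

Take $u=Uv$ with $v$ as in (N4). Cauchy–Schwarz and Lemma 3.4 give

$$\|B^\top x_\star\|_{\Sigma_t}\ge\frac{\kappa_t\,|x_\star^\top Bu|}{(u^*A_tu)^{1/2}}\ge t^{(b-\alpha)/2-o(1)}.$$

This dominates $\sigma_t^2$, which proves (22). When $\gamma_t\equiv1$, the violation at round $t$ is $(-\Delta_t)_+$, and the same two-sided estimate applies. ∎

Together with Lemma 2.3, the case $b=0$ of Theorems 3.6 and 3.7 proves (1). The exponent (22) is strictly increasing in $b$ and is never below $(3+b)/4$. For $b=0$ and $d\ge3$, Lemma 2.3 also shows that the value $3/4$, the value $5/6$, and every open interval between them are each attained on a set of constraints of positive measure.

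### 3.7. Safe-LTS without its pure exploration phase

Safe-LTS differs from Algorithm 1 in that it maximizes the sampled reward directly over $\mathcal D_t^s$. For this rule we prove only a lower bound. It covers Safe-LTS with no pure exploration and $b\le1/2$. It also covers the anytime form of the Naive Safe-LUCB algorithm simulated in [1], for which $\tilde\theta_t\in\mathcal C_t$ is the optimistic parameter.

**Proposition 3.8.** *Let Assumptions 1–3 hold, with $(\theta_\star,g_\star)\in\Omega$ and $x_\star^\top B\tilde g\neq0$. Suppose that $x_t\in\arg\max_{x\in\mathcal D_t^s}x^\top\tilde\theta_t$, where $\|\tilde\theta_t-\hat\theta_t\|_{A_t}\le t^{1/4+o(1)}$ almost surely. Then, almost surely,*

$$\limsup_{T\to\infty}\frac{\log R(T)}{\log T}\ge\frac34.$$

*Proof.* By (4), for large $t$ we have $z-g_\star^\top x_t\ge\frac14\beta_t\|B^\top x_t\|_{A_t^{-1}}$. So both terms on the right of (10) are nonnegative at $x=x_t$, and $\tilde g^\top x_t$ is a linear combination of them. With (9), this gives

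$$R_t\ge c\big(\|B^\top x_t\|_{A_t^{-1}}+|\tilde g^\top x_t|+\|x_t-x_\star\|^2\big).\tag{23}$$

Suppose that $R(T)=O(T^p)$ for some $p\in(1/2,3/4)$. Let $\bar x_t$ be the average of $x_s$ over $t/2\le s<t$. This point is safe, has regret $O(t^{p-1})$, and satisfies $\|\bar x_t\|_{A_t^{-1}}\le Ct^{-1/2}$. By (23), $\bar x_t\to x_\star$ and $\|B^\top\bar x_t\|_{A_t^{-1}}\le Ct^{p-1}$. Since $|\bar x_t^\top B\tilde g|\ge c$, Cauchy–Schwarz gives

$$\tilde g^\top A_t\tilde g\ge ct^{2-2p}.$$

On the other hand, $(1-C\beta_tt^{p-1})\bar x_t\in\mathcal D_t^s$ for a suitable $C$. The sampled reward of $x_t$ is at least that of this point, so

$$R_t\le C\beta_tt^{p-1}+t^{1/4+o(1)}\big(\|x_t\|_{A_t^{-1}}+t^{-1/2}\big).$$

By (23) and (7), $\tilde g^\top A_T\tilde g\le C+C\sum_{t<T}R_t^2\le T^{1/2+o(1)}$. This contradicts $2-2p>1/2$. ∎

## 4. AN EXPLICIT EXAMPLE

Let $\mathcal D_0$ be the unit ball of $\mathbb R^3$ and let $z=1$. For a parameter $\rho\ge1$, take

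$$\theta_\star=\begin{pmatrix}1\\0\\2\end{pmatrix},\qquad B=\begin{pmatrix}1&0&0\\1&1&-1/2\\0&\rho&1/2\end{pmatrix}.$$

Then $g_\star=(1,0,1)^\top$ and $g_\star^\top\nabla h(\theta_\star)=3/\sqrt5>1$, so (N1) holds with $\Delta=0$. We find $\nu=1$ and $y=x_\star=(0,0,1)^\top$. Formula (11) gives

$$M=-\begin{pmatrix}0&\rho\\1&0\end{pmatrix},\qquad N=\operatorname{diag}(1/\rho,\ \rho).$$

Condition (N4) holds because $B_{32}=\rho\neq0$. The matrix $B$ has two non-real eigenvalues and the single real eigenline spanned by $(1,1/\rho,2)^\top$, so (N3) holds.

For (N2), note that $v^\top Mv$ vanishes only on the two coordinate axes. It suffices to check the second derivative along each of them.

- At $\theta=(1+s,0,2)^\top$ we have $F_1=O(s^2)$, $F_2=-s+O(s^2)$ and $F_3=1-s^2/2+O(s^3)$. The active constraint $(1+s)F_1+sF_2+F_3=1$ gives $F_1=\frac32s^2+O(s^3)$.
- At $\theta=(1,s,2)^\top$ we have $B\theta=(1,s,1+\rho s)^\top$. Since $F(\theta)\in\operatorname{span}(\theta,B\theta)$, it follows that $F_2=sF_1=-\rho s^2+O(s^3)$.

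So the instance is nondegenerate for every $\rho\ge1$. With $k_t=1$, Theorems 3.1 and 3.7 give the following almost-sure exponents.

| $\rho^2$ | Eigenvalues of $A_t$ | Regret |
|---|---|---|
| $1$ | $1,\ 1/2,\ 1/2$ | $3/4$ |
| $3/2$ | $1,\ 3/5,\ 2/5$ | $4/5$ |
| $\ge2$ | $1,\ 2/3,\ 1/3$ | $5/6$ |

As $\rho$ moves from $1$ to $\sqrt2$, the regret exponent takes every value in $[3/4,5/6]$. All these instances have the same rewards, the same true safe set and the same optimal action. They differ only in how the constraint would respond to a change of the parameter.

## 5. CONCLUSION

We found the exact almost-sure regret exponent of Thompson Sampling under an unobserved linear constraint, for almost every instance on a smooth, strongly convex action set. Pure exploration is not needed for safe no-regret learning. Without it, however, a binding constraint costs between $T^{3/4}$ and $T^{5/6}$, at a rate set by the cosquare of the Jacobian of the optimal action, and variance inflation does not recover the loss. Theorem 3.1 uses nothing about safety, so it applies to other linear models in which a smooth decision rule is evaluated at a sampled parameter.

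The results are asymptotic, and they require perturbations at least of the order of the confidence radius. The exact exponents of uninflated posterior sampling, and of Safe-LTS without its first phase, remain open.

## 6. REFERENCES

[1] A. Moradipari, M. Alizadeh, and C. Thrampoulidis, "Linear Thompson sampling under unknown linear constraints," in *IEEE ICASSP*, 2020.

[2] S. Amani, M. Alizadeh, and C. Thrampoulidis, "Linear stochastic bandits under safety constraints," in *Advances in Neural Information Processing Systems*, 2019.

[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[4] S. Agrawal and N. Goyal, "Thompson sampling for contextual bandits with linear payoffs," in *International Conference on Machine Learning*, 2013.

[5] M. Abeille and A. Lazaric, "Linear Thompson sampling revisited," *Electronic Journal of Statistics*, vol. 11, no. 2, 2017.

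[6] A. Moradipari, S. Amani, M. Alizadeh, and C. Thrampoulidis, "Safe linear Thompson sampling with side information," *IEEE Transactions on Signal Processing*, vol. 69, 2021.

[7] A. Gangrade and V. Saligrama, "Constrained linear Thompson sampling," arXiv:2503.02043, 2025.

[8] S. Hutchinson, B. Turan, and M. Alizadeh, "Directional optimism for safe linear bandits," in *AISTATS*, 2024.

[9] D. Banerjee, A. Ghosh, S. Ray Chowdhury, and A. Gopalan, "Exploration in linear bandits with rich action sets and its implications for inference," in *AISTATS*, 2023.

[10] M. Abeille, D. Janz, and C. Pike-Burke, "When and why randomised exploration works (in linear bandits)," in *Algorithmic Learning Theory*, 2025.

[11] W. Fan, K. Tan, and Y. Wei, "Statistical inference under adaptive sampling with LinUCB," arXiv:2512.00222, 2025.

[12] A. Güçlü, S. Bose, and J. R. Birge, "A unified optimism-agnostic framework for linear bandits over spherical action sets," arXiv:2609.32149, 2026.

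[13] R. A. Horn and V. V. Sergeichuk, "Canonical forms for complex matrix congruence and \*congruence," *Linear Algebra and its Applications*, vol. 416, 2006.

[14] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, no. 1, 1982.

[15] T. Cacoullos, "On upper and lower bounds for the variance of a function of a random variable," *Annals of Probability*, vol. 10, no. 3, 1982.
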